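# A Short Termination Proof for a Reverse Polyblock Algorithm in Convex Multiplicative Programming, with a Correction for Three or More Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thuy, Kim, and Thien proposed an outcome-space algorithm for minimizing a product of $p$ positive convex functions on a compact convex set. Their main theorem asserts that it terminates with an $\varepsilon$-optimal solution. We derive termination, for every $p\ge2$, from one elementary inequality for the product, without using volumes or convergent sequences. For $p=2$ we prove the whole theorem under its original hypotheses. For every $p\ge3$ we show that its optimality assertion is false as printed. The same inequality proves the full conclusion for all $p$ once the algorithm is given the standard vertex update, an explicitly enlarged starting box, and one final convex program.

## 1. Introduction

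Let $X\subset\mathbb R^n$ be nonempty, compact, and convex. Let $f_1,\dots,f_p$, $p\ge2$, be convex on $\mathbb R^n$ and positive on $X$. The convex multiplicative programming problem is

$$\min\prod_{j=1}^p f_j(x)\quad\text{s.t. }x\in X.\tag{$CP_X$}$$

Put $f=(f_1,\dots,f_p)$ and $h(y)=\prod_j y_j$. For $y,z\in\mathbb R^p$, write $y\le z$ if $y_j\le z_j$ for all $j$, and $y\ll z$ if all these inequalities are strict. A point $y\in Q\subset\mathbb R^p$ is *efficient* if no other $z\in Q$ satisfies $z\le y$. The set of such points is denoted by $Q_E$.

Since $h$ is increasing on the positive orthant, problem $(CP_X)$ can be treated in $\mathbb R^p$ by the polyblock methods of Tuy [1] and of Tuy and Nghia [2]. Algorithm 2 of Thuy, Kim, and Thien [3] is of this kind. According to [3, Theorem 3.6], it stops after finitely many iterations at an $\varepsilon$-optimal efficient point.

The convergence proofs known to us for such methods follow two patterns. The first packs disjoint boxes into a bounded set. The proof in [3] sums their volumes, deduces that their diameters tend to zero, and applies uniform continuity. Related arguments appear in Thang et al. [4, Lemma 4.4] and Rashwan [5, Theorem 1]. The second pattern, used by Qian, Zhang, and Huang [6, Theorem 2], extracts an infinite chain of successive vertices and passes to its limit. Both need an estimate that keeps the search directions away from the coordinate hyperplanes.

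Our proof measures progress by the objective itself. Unless the algorithm stops, each new vertex has a value of $h$ exceeding that of its parent by a fixed amount. As $h$ is bounded, there are only finitely many generations. This way of counting is standard in branch and bound (see, e.g., [7]). The closest precedents are the chain argument of [6] and the iteration bound of [5, Sections 3.3 and 4.2], where a relaxation parameter builds a fixed step into the algorithm. Here the fixed gain follows from the original stopping test, by Proposition 2.1.

The theorem of [3] cannot be proved exactly as printed, because part of it is false. We establish the following.

(i) The printed algorithm terminates for every $p\ge2$, and for $p=2$ its output is $\varepsilon$-optimal. No hypothesis is added (Theorem 2.3).

(ii) For every $p\ge3$, its output can fail to be $\varepsilon$-optimal for all small $\varepsilon$. If only its vertex formula is corrected, it can run forever (Example 2.6).

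(iii) With the corrected formula, a large enough box, and one final convex program, the full conclusion holds for every $p\ge2$ and every instance (Theorem 3.1).

Section 2 contains the algorithm, the proof, and the counterexamples. Section 3 gives the corrected method for $(CP_X)$. None of the proofs relies on a result of the cited papers.

## 2. Finite Termination in the Outcome Space

### 2.1. Theoretical Basis

We use the setting of [3]. The set $G^0=f(X)+\mathbb R^p_+$ is closed and convex. Its ideal point $y^m$ has coordinates $y^m_i=\min_X f_i>0$. As in [3], we exclude the trivial case $y^m\in G^0$. For each $i$, choose $a^i\in G^0$ with $a^i_i=y^m_i$, and then choose any number

$$\alpha>\gamma:=\max_{i,j}a^i_j.\tag{2.1}$$

Set $y^M=(\alpha,\dots,\alpha)$, $B^0=[y^m,y^M]$, and $G=G^0\cap B^0$. The set $G$ is compact and convex, contains $y^M$ and every $a^i$, and satisfies

$$z\in G,\quad z\le y\le y^M\quad\Longrightarrow\quad y\in G.\tag{2.2}$$

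The problem addressed by [3, Theorem 3.6] is

$$\min h(y)\quad\text{s.t. }y\in G_E.\tag{$OP_{G_E}$}$$

On $B^0$, the function $h$ is strictly increasing in each coordinate. Its minimizers over $G$ are therefore efficient, and the optimal value of $(OP_{G_E})$ is $h^*=\min_G h$. A point $y$ is *$\varepsilon$-optimal* if $y\in G_E$ and $h(y)<h^*+\varepsilon$.

Given $v\in B^0$, let $\lambda$ be the least number in $[0,1]$ for which

$$w=v+\lambda(y^M-v)\in G.\tag{2.3}$$

It exists because $G$ is closed and contains $y^M$, and it is positive exactly when $v\notin G$. With $e^i$ denoting the $i$th unit vector, consider two rules for replacing $v$ by $p$ new vertices:

$$u^i=w-(w_i-v_i)e^i,\qquad i=1,\dots,p,\tag{P}$$

$$v^i=v+(w_i-v_i)e^i,\qquad i=1,\dots,p.\tag{S}$$

Rule (P) is the one printed in [3, (2.18)]. Rule (S) is the standard polyblock update [1], written for minimization. All these points lie in $[v,w]\subset B^0$, and $u^i\ge v^j$ whenever $j\ne i$. For $p=2$, the two rules give the same pair of points.

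The first proposition is the source of termination.

**Proposition 2.1.** *For every $v\in B^0$ and every $i$,*

$$h(v^i)-h(v)\ \ge\ \frac{h(w)-h(v)}{\alpha^p}\,(\alpha-v_i)\prod_{j\ne i}v_j.\tag{2.4}$$

*Proof.* The left side equals $\lambda(\alpha-v_i)\prod_{j\ne i}v_j$. The polynomial $q(t)=h(v+t(y^M-v))-h(v)$ has nonnegative coefficients and no constant term. Hence $h(w)-h(v)=q(\lambda)\le\lambda q(1)\le\lambda\alpha^p$. □

The second gives the validity of the lower bounds and, for $p=2$, the efficiency of $w$.

**Proposition 2.2.** *Let $v\in B^0\setminus G$. If $z\in G$ and $z\le w$, then $z$ and $w$ agree in at least two coordinates.*

*Proof.* Otherwise there is an $i$ such that $z_j<w_j$ for all $j\ne i$. Since $\lambda>0$, we have $w_i>y^m_i=a^i_i$. For small $t>0$, the point $z'=(1-t)z+ta^i$ of $G$ therefore satisfies $z'\ll w$. A slightly smaller $\lambda$ in (2.3) still gives a point above $z'$, which lies in $G$ by (2.2). This contradicts the minimality of $\lambda$. □

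### 2.2. The Algorithm

With rule (P), the following is Algorithm 2 of [3], its large initial upper bound being taken as $+\infty$.

**Algorithm 1.** Fix $\varepsilon>0$ and one of the two rules. Set $V^0=\{y^m\}$. For $k=0,1,2,\dots$, perform these steps.

*Step 1.* Select any minimizer $y^k$ of $h$ on $V^k$, and put $\beta_k=h(y^k)$.

*Step 2.* Compute the point $w^k$ given by (2.3) for $v=y^k$.

*Step 3.* Let $y^{\rm best}$ minimize $h$ on $\{w^0,\dots,w^k\}$, and put $\theta_k=h(y^{\rm best})$.

*Step 4.* If $\theta_k-\beta_k\le\varepsilon$, stop and return $y^{\rm best}$. Otherwise form $V^{k+1}$ from $V^k$ by replacing $y^k$ with its $p$ new vertices.

Let $H$ be the least value of $h$ at a point of $B^0$ having some coordinate equal to $\alpha$, that is,

$$H=\min_i\ \alpha\prod_{j\ne i}y^m_j.\tag{2.5}$$

**Theorem 2.3.** *Let $p\ge2$, let $\varepsilon>0$, and let $\alpha$ satisfy (2.1).*

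(i) *With rule* (P), *Algorithm 1 terminates.*

(ii) *With rule* (S), *if $H>h^*$, it terminates and $h(y^{\rm best})<h^*+\varepsilon$.*

(iii) *If $p=2$, it terminates under either rule, and $y^{\rm best}$ is an $\varepsilon$-optimal solution of $(OP_{G_E})$.*

*Proof.* For termination, it suffices to find $\delta>0$ such that, whenever a vertex $v$ is replaced, each of its new vertices $v'$ satisfies

$$h(v')\ge h(v)+\delta.\tag{2.6}$$

Indeed, record each vertex entering the list as a new child of the vertex it replaces. This gives a tree with at most $p$ children per node. Its depth is at most $\alpha^p/\delta$, because $0<h\le\alpha^p$ on $B^0$. So the tree is finite, and each iteration selects a different node.

By Step 4, the vertex $v=y^k$ is replaced only if

$$h(w)-h(v)\ge\theta_k-\beta_k>\varepsilon.\tag{2.7}$$

(i) By (2.7), a replaced vertex $v$ is not in $G$. Fix $i$. By (2.2), some $j$ satisfies $v_j<a^i_j\le\gamma$, and $j\ne i$ because $v_i\ge y^m_i=a^i_i$. Thus $u^i\ge v^j$, and (2.4) and (2.7) give

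$$h(u^i)-h(v)\ge\frac{\varepsilon}{\alpha^p}\Bigl(\frac{\alpha}{v_j}-1\Bigr)h(v)\ge\frac{\varepsilon}{\alpha^p}\Bigl(\frac{\alpha}{\gamma}-1\Bigr)h(y^m)=:\delta.$$

(ii) Fix $y^*\in G$ with $h(y^*)=h^*$. We claim that every $V^k$ contains a point $v\notin G$ with $v\le y^*$. For $k=0$, take $y^m$. Suppose that such a point $v$ is replaced. Since $h(v)<H$, we have $v\ll y^M$, and hence $v\ll w$. Proposition 2.2 excludes $y^*\ll w$, so $y^*_i\ge w_i$ for some $i$, and then $v^i\le y^*$. Moreover, $v^i\le w$ with equality in exactly one coordinate, so $v^i\notin G$ by the same proposition. This proves the claim.

It follows that $\beta_k<h^*$ for all $k$. For any replaced vertex $v$, (2.4) and (2.7) now give

$$h(v^i)-h(v)\ge\frac{\varepsilon}{\alpha^p}\Bigl(\alpha\prod_{j\ne i}v_j-h(v)\Bigr)\ge\frac{\varepsilon}{\alpha^p}(H-h^*)=:\delta.$$

The algorithm therefore stops, and at that point $h(y^{\rm best})\le\beta_k+\varepsilon<h^*+\varepsilon$.

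(iii) The rules coincide, and $h^*\le h(a^i)<\alpha y^m_i$ for $i=1,2$. Hence $H>h^*$, and (ii) applies. Since $\beta_k<h^*$, no $y^k$ lies in $G$. For $p=2$, Proposition 2.2 then says that every $w^k$ is efficient. □

*Remark 2.4.* The proof bounds the number of iterations by $1+p+\dots+p^{\lfloor\alpha^p/\delta\rfloor}$. This bound is exponential in $1/\varepsilon$, and we do not claim that it is sharp.

*Remark 2.5.* The hypothesis in (ii) is necessary for termination at all tolerances, except possibly in the case $H=h^*$. Choose $i$ attaining the minimum in (2.5). Under rule (S), every $V^k$ contains a point agreeing with $y^m$ outside coordinate $i$, because this property passes from $v$ to $v^i$. Thus $\beta_k\le H$, whereas $\theta_k\ge h^*$. If $H<h^*$ and $\varepsilon<h^*-H$, the algorithm never stops.

### 2.3. Examples

The following examples show why part (iii) does not extend to $p\ge3$.

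**Example 2.6.** Let $n=p\ge3$, $f(x)=x$, and

$$X=\Bigl\{x\ \Bigm|\ x_j\ge1\text{ for all }j,\ \ \sum_jx_j=4p\Bigr\}.$$

Then $y^m=(1,\dots,1)$ and $G^0=\{y\ge y^m\mid\sum_jy_j\ge4p\}$. On $G^0$ we have

$$h(y)\ge1+\sum_j(y_j-1)\ge3p+1,$$

with equality at $(3p+1,1,\dots,1)$. Let $a^i$ have $i$th coordinate $1$ and all other coordinates $4+3/(p-1)$. Then $\gamma\le11/2$.

*(a) The printed algorithm returns a wrong answer.* Take any $\alpha>3p+1$, so that $f(X)\subset G$ and $h^*=3p+1$. The first iteration gives $w^0=(4,\dots,4)$, and rule (P) produces the permutations of $(1,4,\dots,4)$. Every later vertex, and every $w^k$, lies above one of these points. Consequently,

$$h(y^{\rm best})\ge4^{p-1}\ge h^*+6.$$

The output is not $\varepsilon$-optimal for any $\varepsilon<6$, however ties are broken. Thus [3, Theorem 3.6] is false as printed for every $p\ge3$.

*(b) Correcting the vertex formula is not enough.* Take $\alpha=6$, which satisfies (2.1). Then $H=6$ and $h^*\ge10$. By Remark 2.5, the algorithm with rule (S) runs forever when $\varepsilon<4$.

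The same happens if one follows the geometric description in [3, (3.5)] and selects $y^k$ by minimizing $h$ over the closure of $B^0\setminus\bigcup_{l<k}[y^l,w^l]$. Suppose that $w^l\ll y^M$ for all $l<k$. This set then contains a point $(1,\dots,1,s)$ with $s<6$. Hence $\beta_k<6$, so $y^k\notin G$ and $y^k\ll y^M$. Since $a^1\ll y^M$, Proposition 2.2 gives $\lambda<1$, and so $w^k\ll y^M$ too. By induction, $\theta_k-\beta_k>4$ for all $k$.

**Example 2.7.** Even in Theorem 2.3(ii), the output need not be efficient. Let $p=3$ and $f(x)=x$, and let $X$ be the segment joining $a^1=a^3=(1,3,1)$ and $a^2=(3,1,1)$. With $\alpha=4$, we have $H=4>3=h^*$. Under rule (S), no $y^k$ lies in $G$, so every $w^k$ has third coordinate greater than $1$. Lowering that coordinate to $1$ gives another point of $G$. Thus no $w^k$ is efficient, contrary to [3, Proposition 2.3].

## 3. Application to Problem $(CP_X)$

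The three failures above are removed by using rule (S), enlarging $\alpha$, and moving from $y^{\rm best}$ to an efficient point below it. Placing the target of the search rays farther away is a known safeguard for polyblock methods (see [5, Section 3.2]). Here it is enough to take

$$\alpha>\max\Bigl\{\gamma,\ \frac{h(a^1)}{h(y^m)}\max_jy^m_j\Bigr\},\tag{3.1}$$

which involves only data from the initialization. For the last step we use the classical efficiency test (see Benson [8]), namely the convex program

$$\min\sum_{j=1}^pf_j(x)\quad\text{s.t. }x\in X,\ \ f(x)\le y^{\rm best}.\tag{3.2}$$

Its feasible set is compact, and it is nonempty because $y^{\rm best}\in G$. It therefore has an optimal solution.

**Theorem 3.1.** *Let $p\ge2$, let $\varepsilon>0$, and let $\alpha$ satisfy (3.1). Then Algorithm 1 with rule* (S) *terminates. If $\hat x$ solves (3.2), then $f(\hat x)$ is efficient in $G^0$ and is an $\varepsilon$-optimal solution of $(OP_{G_E})$. Moreover,*

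$$\prod_{j=1}^pf_j(\hat x)<\min_{x\in X}\prod_{j=1}^pf_j(x)+\varepsilon.\tag{3.3}$$

*Proof.* We have $H=\alpha h(y^m)/\max_jy^m_j>h(a^1)\ge h^*$. By Theorem 2.3(ii), the algorithm terminates and

$$h(f(\hat x))\le h(y^{\rm best})<h^*+\varepsilon.$$

Suppose that $z\in G^0$, $z\le f(\hat x)$, and $z\ne f(\hat x)$. A point $x\in X$ with $f(x)\le z$ would then improve on $\hat x$ in (3.2). Hence $f(\hat x)$ is efficient in $G^0$. It lies in $G$, so it belongs to $G_E$.

Finally, let $x\in X$. Either $f(x)\in G$, or some $f_i(x)>\alpha$ and then $h(f(x))>H$. In both cases $h(f(x))\ge h^*$, which proves (3.3). □

*Remark 3.2.* This also solves $(OP_{G_E})$ when $G$ is defined by a prescribed $\alpha$ satisfying only (2.1). Put $X'=\{x\in X\mid f(x)\le y^M\}$. This set is nonempty, compact, and convex, has the same ideal point as $X$, and satisfies

$$f(X')\subset G\subset f(X')+\mathbb R^p_+.$$

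In particular, the minimum of $h\circ f$ on $X'$ is $h^*$. Apply Theorem 3.1 to $X'$, with its own larger box. The resulting point $f(\hat x)$ lies in $G$, is efficient there, and has value less than $h^*+\varepsilon$.

## 4. Conclusion

Inequality (2.4) turns each failure of the stopping test into a fixed increase of the objective at every new vertex. This proves the termination assertion of [3, Theorem 3.6] for all $p\ge2$ and, together with Proposition 2.2, the entire theorem for $p=2$. For $p\ge3$ the optimality assertion is false as printed, and the same two propositions prove it for the corrected method of Theorem 3.1.
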